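# ALL PAIRS MINIMUM CUTS BY MESSAGE PASSING: SMALL CUTS IN NEAR-DIAMETER DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Architectures that interleave message passing with global pooling have been motivated by a depth lower bound of roughly $\sqrt n$ for problems such as minimum cut. We show that for small cuts, message passing alone solves even the *all pairs* problem at depth close to the diameter. Consider a connected graph with $n$ nodes, hop diameter $D$, node identifiers and positive integer capacities. For every $k$, we give a randomized algorithm with $O(\log n)$-bit messages and $D\cdot\mathrm{poly}(k,\log n)$ rounds that computes a $k$-dimensional embedding of each node. With high probability, comparing two embeddings gives the exact minimum cut value between the two nodes if it is at most $k$, and otherwise shows that it exceeds $k$. In particular this finds the $k$-edge-connected components in the CONGEST model. For general $k$, the previous bound without a $\sqrt n$ term covered only adjacent pairs and constant $k$, and had an exponent of $D$ growing with $k$. In the same number of rounds we compute all minimum isolating cuts of value at most $k$, and a coarsening of the graph that preserves the minimum cuts of value at most $k$ between given terminals.

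## 1 INTRODUCTION

The depth of a graph neural network (GNN) is the number of times its nodes exchange messages. Loukas (2020) used this view to transfer lower bounds from distributed computing to GNNs, among them the $\tilde\Omega(\sqrt n)$ bound of Das Sarma et al. (2012) for minimum cut. The paper *Beyond GNNs* (Anonymous, n.d.) responds with the GNN$^+$ architecture for graphs of small degree $d$ and diameter $D$. For shortest paths it uses a single block: message passing computes short node embeddings, and a small network compares each pair of them. For the global minimum cut it stacks several blocks, with global computation between them.

The $\sqrt n$ lower bound, however, uses cuts of large value (see Parter, 2019). In an unweighted graph of degree $d$, any two nodes are separated by at most $d$ edges. This leads to the following question: *when cuts are small, can message passing alone, at depth close to $D$, produce embeddings that determine the minimum cut between every pair of nodes?*

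The difficulty is that small diameter does not make flows short. The disjoint paths that certify the connectivity of a pair can be much longer than $D$, and there are $\binom n2$ pairs to certify over the same edges. We show that the answer is nevertheless yes.

**Model for GNNs.** We use the CONGEST model, from which the lower bounds above are derived. The input is a connected undirected graph $G=(V,E)$ with $n$ nodes, hop diameter $D$ and integer capacities $c(e)\ge1$. Nodes have distinct $O(\log n)$-bit identifiers and access to random bits. In one round, or layer, each node sends $O(\log n)$ bits along each of its edges and updates its state by an arbitrary function. Our results concern depth and message size. We make no claim about parameter counts or training.

**Overview of Results.** Let $\lambda(u,v)$ be the minimum value of a cut separating $u$ from $v$. All guarantees below hold with high probability in the model just described.

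**All Pairs Minimum Cuts.** Our main result is the following.

**Theorem 1** (Informal Theorem). *For every $k$, in $D\cdot\mathrm{poly}(k,\log n)$ rounds each node $v$ can compute identifiers $z_1(v),\dots,z_k(v)$ such that for all $u\neq v$,*

$$\min\{\lambda(u,v),\,k+1\}=1+\big|\{j\le k: z_j(u)=z_j(v)\}\big|.$$

For integers $a,b$, the indicator of $a=b$ is $\mathrm{ReLU}(1-|a-b|)$, so the comparison is a constant-depth network. On unweighted graphs of degree $d$, taking $k=d$ gives all minimum cut values exactly, by $D\cdot\mathrm{poly}(d,\log n)$ layers of message passing and a pairwise readout. The depth is polylogarithmic whenever $d$ and $D$ are.

**Isolating Cuts.** The main subroutine also finds the cuts themselves. With two terminals it solves the minimum $s$–$t$ cut problem for values up to $k$.

**Theorem 2** (Informal Theorem). *Given any set of terminals, in $D\cdot\mathrm{poly}(k,\log n)$ rounds one can find, for all terminals at once, a minimum cut separating each from the others, whenever its value is at most $k$.*

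**Lossless Pooling.** Message passing can also compute a coarsening that preserves small cuts exactly.

**Theorem 3** (Informal Theorem). *Given a nonempty terminal set $R$, in $D\cdot\mathrm{poly}(k,\log n)$ rounds one can partition $G$ into $|R|\cdot\mathrm{poly}(k,\log n)$ connected clusters of diameter at most $2D$. Contracting them preserves the minimum cut value of every bipartition of $R$ for which this value is at most $k$.*

A product of $D$ and a power of $k$ is unavoidable in Theorem 1. As Parter (2019) notes, the construction of Ghaffari & Kuhn (2013) gives graphs on which even a global minimum cut of value $k$ needs $\tilde\Omega(kD)$ rounds. Our exponents of $k$ and $\log n$ are large constants that we have not optimized. Positive capacities are also essential. With capacity zero allowed, the problem includes connectivity in a subgraph, which needs $\tilde\Omega(\sqrt n)$ rounds (Das Sarma et al., 2012).

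**Techniques.** We contract only edges of one fixed BFS tree. Every contracted cluster then has diameter at most $2D$, so local algorithms on the contracted graph stay cheap to simulate. The central step is a local dichotomy (Lemma 2). It finds either many large sets with small boundary, which can be compressed, or a small set of edges containing all the relevant cuts. Both outcomes let us contract more of the tree. For Theorem 1 we then arrange a Gomory–Hu recursion so that its subproblems occupy disjoint connected parts of the graph, each of small diameter.

## 2 RELATED WORK

The closest work is Parter (2019). She finds a global minimum cut of constant value $k$ in $D^{O(k)}$ rounds, up to logarithmic factors. She also computes $\lambda(u,v)$ up to a constant $k$, for all *adjacent* pairs, in $\mathrm{poly}(D)\cdot2^{O(\sqrt{\log n})}$ rounds, where the degree of the polynomial grows with $k$. Earlier, Pritchard & Thurimella (2011) found the 2-edge-connected components in $O(D)$ rounds and the 3-edge-connected components in $O(D+\sqrt n\log^*n)$ rounds. Theorem 1 gives $\tilde O(D)$ rounds for all pairs and every polylogarithmic $k$. Daga et al. (2019) asked whether global connectivity up to $k$ can be tested in $\mathrm{poly}(k,D,\log n)$ rounds, which is a special case.

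For unrestricted cut values, the global minimum cut takes $\tilde O(D+\sqrt n)$ rounds (Dory et al., 2021), and an approximate maximum flow for one pair takes $(D+\sqrt n)n^{o(1)}$ rounds (Ghaffari et al., 2015). Senge (2026) treats exact $s$–$t$ cuts in planar networks. Parter & Petruschka (2022) find vertex cuts of size at most two in $\tilde O(D)$ rounds. Sequentially, $k$-edge-connected components take linear time for fixed $k$ (Korhonen, 2025).

Several of our ingredients come from earlier work.

- Isolating cuts, and their separation by the bits of identifiers, are due to Li & Panigrahi (2020) and Abboud et al. (2021).
- Section 4 uses the random pivots of Abboud et al. (2020) and the sampling argument of Li & Panigrahi (2021).
- The local search by augmenting paths follows the idea of Chechik et al. (2017).
- Compressing large sets with small boundary, and using random contractions when there are none, is a method from parameterized algorithms (Chitnis et al., 2016).
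- The coarsenings of Theorem 3 are the connectivity mimicking networks of Chalermsook et al. (2021) and Liu (2023). That line of work is sequential. It also uses expander decompositions and the theorem of Kratsch & Wahlström (2020).

## 3 ISOLATING CUTS

For a node set $S$, let $\delta(S)$ be the set of edges with exactly one end in $S$. The *value* $c(S)$ is their total capacity. We write $c(A,B)$ for the capacity between disjoint sets $A$ and $B$.

The symbol "poly" without arguments denotes a polynomial in $k$ and $\log n$. High probability means $1-n^{-C}$ for any desired constant $C$. We assume $k\le n$, since otherwise one node can collect the whole graph in $\mathrm{poly}(k)$ rounds. We lower all input capacities above $k+1$ to $k+1$, which does not affect the cuts of value at most $k$.

Given terminals $R$, a set *isolates* $r\in R$ if it contains $r$ and no other terminal. Let $\iota(r)$ be the least value of such a set. The standard inequalities

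$$c(A)+c(B)\ge c(A\cap B)+c(A\cup B),\qquad c(A)+c(B)\ge c(A\setminus B)+c(B\setminus A)\tag{1}$$

show that there is a unique inclusion-minimal minimizer $S_r$, and that the sets $S_r$ are pairwise disjoint. Each $S_r$ is connected.

For use in Section 4, we allow up to $2k$ edges to be *remote*. These belong to the input but cannot carry messages.

**Theorem 4.** *Let $G$ have positive integer capacities and at most $2k$ remote edges. Suppose we are given a spanning tree $T$ of depth at most $D$ with no remote edge, and a set $R$ of at least two terminals. In $D\cdot\mathrm{poly}$ rounds, with high probability, each terminal $r$ learns whether $\iota(r)\le k$. If so, every node of $S_r$ learns $r$ and $\iota(r)$.*

The proof uses two lemmas and one known theorem. A *subcubic network* is a simple graph with $n^{O(1)}$ nodes, maximum degree three and capacities in $\{1,\dots,8k+1\}$. Edges of capacity $8k+1$ are *rigid*. No set of value at most $8k$ cuts a rigid edge. A set $S$ is *optimal* if $c(S)\le k$ and no set containing exactly the same terminals has smaller value. In both lemmas, rounds are counted on the subcubic network.

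**Lemma 1.** *Let $Q$ be a subcubic network with $N$ nodes and any set of terminals, and let $0<\eta<1$. In $\mathrm{poly}(1/\eta,k,\log n)$ rounds, with high probability, all but at most $\eta N$ terminals are decided. Here $r$ is decided if it has determined that $\iota(r)>k$, or has determined $S_r$ and its value.*

**Lemma 2** (Dichotomy). *For integers $M,g\ge1$ there is $\eta=1/\mathrm{poly}(M,g,k,\log n)$ with the following property. Let $Q$ be a connected subcubic network with $N\ge1/\eta$ nodes and at most $\eta N$ terminals. Using $\mathrm{poly}(M,g,k,\log n)$ rounds and global sums, with high probability one can find one of the following:*

*(a) at least $\eta N$ disjoint connected sets without terminals, each of value at most $8k$ and with between $M$ and $1/\eta$ nodes;*

*(b) a set of at most $N/g$ edges that contains $\delta(S)$ for every optimal set $S$.*

The lemmas are proved in Appendices A and B.

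**Theorem 5** (Kratsch & Wahlström, 2020). *Consider a graph with positive integer capacities and a node set $Z$ whose incident edges have total capacity $b$. There is a set of $O(b^3)$ edges that contains a minimum cut for every bipartition of $Z$.*

This is their cut covering theorem, applied to the line graph after each edge is replaced by unit parallel edges.

**From tree edges to a subcubic network.** Let $U$ be a nonempty set of edges of $T$. Call the $|U|+1$ components of $T-U$ *pieces*. All pieces can perform an aggregation in parallel in $O(D)$ rounds. We build a subcubic network $Q(U)$ in two steps.

The first step is a connectivity certificate made of spanners, as in Parter (2019). The clustering of Miller et al. (2013) takes $O(\log n)$ steps of BFS with random start times. It returns a forest in which the ends of any given edge are connected with probability at least $1/2$. Run it $O(\log n)$ times on the multigraph formed by the pieces and the non-remote edges. With high probability the union of these forests connects the ends of every such edge. Set these forests aside and repeat on the remaining edges, $k+1$ times in total.

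Let $E_0$ consist of the edges set aside, the edges of $U$, and the remote edges between different pieces. On the pieces, $E_0$ is a union of $a=O(k\log n)$ forests. The two pieces joined by any omitted edge are joined by $k+1$ edge-disjoint paths in $E_0$. Hence a union of pieces has value at most $k$ in $G$ if and only if it does in $E_0$, and then its two values agree.

The second step reduces degrees. Create a node of $Q(U)$ for each end of each edge of $E_0$, and join the two ends with the capacity of that edge. Also create a node for each terminal, keeping only two terminals in any piece that has more. Each node is hosted at the corresponding vertex of $G$. In each piece, prune the subtrees that host no node, and traverse the rest in depth-first order. Join nodes that are consecutive in this order by a rigid edge.

The nodes of a piece now form a rigid path. The network $Q(U)$ is connected, its terminals have degree at most two, and its number of nodes $N$ satisfies

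$$2|U|\le N\le(2a+4)|U|.$$

Its sets of value at most $k$ correspond to the unions of pieces of value at most $k$ in $G$, with equal values.

Every leaf of a pruned piece hosts a node, so the traversal between consecutive nodes has length at most $2D$. Each tree edge lies on at most two such stretches. Messages for remote edges can be broadcast along $T$. Thus a round of $Q(U)$, or a global sum, costs $O(D+k)$ rounds of $G$.

*Proof of Theorem 4.* Start with $U=T$ and with all terminals *open*. We work in phases and maintain the following invariant.

> For each open terminal $r$ with $\iota(r)\le k$, some minimum isolating set of $r$ is a union of pieces.

An open terminal that shares its piece with another terminal therefore has $\iota(r)>k$, and we close it. For every other open terminal, $\min\{\iota(r),k+1\}$ is the same in $G$ and in $Q=Q(U)$. When $\iota(r)\le k$, let $S_r^i$ denote the minimal minimizer in the network $Q$ of phase $i$.

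Let $\kappa=O(k^6)$ be the bound of Theorem 5 for $b=24k(8k+1)$. Put

$$M=2a(\kappa+8k+1)+8k,\qquad g=8a+16,$$

and take $\eta$ from Lemma 2. If $U$ is empty, all terminals are closed by the rule above. If $N<2/\eta$, the root of $T$ collects $Q$ and decides all remaining terminals. Otherwise the phase has the following two steps.

*Step 1: reduce the number of terminals.* Apply Lemma 1 to $Q$ with parameter $\eta/2$. Close every open terminal that is decided, and store its answer.

To keep the decided terminals out of the other terminals' sets, add a copy of $Q$ in which all edges are rigid. Join each decided terminal to its own copy by a rigid edge. Call the result $Q^+$. Its terminals are the undecided terminals and one node of the copy. If no terminal was decided, let $Q^+=Q$.

The network $Q^+$ is connected and subcubic. It has between $N$ and $2N$ nodes, and at most $\eta N/2+1\le\eta N$ terminals. For an undecided terminal, the isolating sets of value at most $k$ are the same in $Q$ and $Q^+$.

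*Step 2: shrink $U$.* Apply Lemma 2 to $Q^+$.

In outcome (b), intersect $U$ with the returned edge set. This leaves at most $2N/g\le|U|/2$ edges. For open $r$, the set $S_r^i$ is optimal in $Q^+$, so it is a union of the new pieces.

In outcome (a), consider a returned set $Y$. It cuts no rigid edge and contains no terminal of $Q^+$. It therefore avoids the copy and all terminals of $Q$, and it is a union of pieces.

Suppose $Y$ has $p$ pieces. Since $E_0$ is a union of $a$ forests, $M\le|Y|\le2ap+8k$, so $p\ge\kappa+8k+1$. The edges of $U$ form a spanning tree on the pieces, and at most $8k$ of them leave $Y$. Hence at least $p-8k>\kappa$ edges of $U$ lie inside $Y$.

Call the nodes of $Y$ incident to $\delta(Y)$ its *border*. There are at most $8k$ of them. One node collects $Q[Y]$ and applies Theorem 5 to the border, obtaining at most $\kappa$ edges. Remove from $U$ all other edges inside $Y$. Over all returned sets, this removes at least $\eta N\ge\eta|U|$ edges.

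To check the invariant, take $S_r^i$ for an open $r$. Inside each $Y$, keep the sides of the border nodes and replace the cut by a minimum one contained in the $\kappa$ chosen edges. The resulting set $\tilde S_r$ isolates $r$ and has no greater value. It cuts no rigid edge and no removed edge, so it is a union of the new pieces.

*Number of phases.* Each phase multiplies $|U|$ by at most $\max\{1/2,1-\eta\}$. There are $O(\eta^{-1}\log n)=\mathrm{poly}$ phases, each costing $D\cdot\mathrm{poly}$ rounds.

*Recovering the minimal sets.* We go through the phases in reverse. Suppose $S_r^{i+1}$ is known. After outcome (b) it equals $S_r^i$. After outcome (a), minimality gives

$$S_r^i\subseteq S_r^{i+1}\subseteq\tilde S_r.$$

So $S_r^i$ and $S_r^{i+1}$ agree outside the returned sets and on their borders. Inside a returned set $Y$, the set $S_r^i\cap Y$ is the minimal minimum cut side of $Q[Y]$ with these border nodes. The node that collected $Y$ computes it for every $r$ appearing on the border.

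We then add the stored sets of the terminals closed in phase $i$. All the sets $S_r^i$ are disjoint, so each node carries at most one label. In the first phase the pieces are single vertices, and the sets obtained there are the sets $S_r$ of $G$. $\square$

**Corollary 1.** *Let $G$ be connected with positive integer capacities and diameter $D$, and let $R\ne\emptyset$. In $D\cdot\mathrm{poly}$ rounds, with high probability, one can split a BFS tree into $|R|\cdot\mathrm{poly}$ pieces with the following property. Every bipartition of $R$ whose minimum cut has value at most $k$ has a minimum cut that splits no piece.*

*Proof.* Give every terminal its own node in $Q(U)$. Repeat Step 2 on $Q(U)$ while $|U|\ge|R|/\eta$. In this range $2|U|\le N\le(2a+1)|U|$, and the hypotheses of Lemma 2 hold. The argument in Step 2 applies to every optimal set. $\square$

## 4 ALL PAIRS MINIMUM CUTS

The relation $\lambda(u,v)>k$, together with equality, is an equivalence relation. We call its equivalence classes simply *classes*. They are the $(k+1)$-edge-connected components. Theorem 1 follows by applying the next theorem with thresholds $1,\dots,k$.

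**Theorem 6.** *Let $G$ be connected with positive integer capacities and diameter $D$. In $D\cdot\mathrm{poly}$ rounds, with high probability, every node learns the smallest identifier in its class.*

We use two standard facts about a minimum cut between two nodes of a connected graph. Both sides are connected. Contracting one side preserves $\lambda$ between all nodes of the other side (Gomory & Hu, 1961).

**Instances.** An *instance* consists of a set $W\subseteq V$ and a graph $H$ with the following properties.

1. $W$ is a union of classes, and $G[W]$ is connected.
2. $H$ consists of $G[W]$ and at most two *auxiliary* nodes. Each edge of $G$ leaving $W$ is redirected to an auxiliary node. There may also be an edge between the auxiliary nodes.
3. Each auxiliary node has a neighbor in $W$ and total incident capacity at most $k$.
4. $\lambda_H(u,v)=\lambda_G(u,v)$ for all $u,v\in W$.

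At most $2k$ edges of $G$ leave $W$. A BFS tree of $G$ thus meets $W$ in at most $2k$ subtrees, each of diameter at most $2D$. Since $G[W]$ is connected, its diameter is $O(kD)$. This is the argument of Parter (2019, Lemma 6).

Host each auxiliary node at one of its neighbors in $W$, and treat its other edges as remote. Theorem 4 then runs on $H$ in $D\cdot\mathrm{poly}$ rounds, using only the edges of $G[W]$.

Give each vertex of $W$ weight one. If there are two auxiliary nodes, give each of them weight $|W|/2$. A single auxiliary node has weight zero. A set of nodes of $H$ is *light* if it has at most half the total weight, and *heavy* otherwise. These weights keep the number of auxiliary nodes at most two during the recursion.

**Lemma 3.** *Given an instance, in $D\cdot\mathrm{poly}$ rounds on $G[W]$ one can find, with high probability, a class $X\subseteq W$ and a family $\mathcal F$ of disjoint light sets that covers $W\setminus X$ and avoids $X$. Each member of $\mathcal F$ has value at most $k$ and is one side of a minimum cut of $H$ between two vertices of $W$.*

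*Proof.* Start with $\mathcal F=\emptyset$, and let $X$ always denote the uncovered part of $W$. We work in the contracted graph $H/\mathcal F$. The members of $\mathcal F$ are connected, so for cuts of value at most $k$ we can simulate contraction by raising their internal capacities to $k+1$.

Each set that we add will be a light side of a minimum cut of $H/\mathcal F$ between two vertices of $X$. It replaces the members of $\mathcal F$ that it contains. By the Gomory–Hu fact, connectivities within $X$ remain those of $H$. In particular each added set is also a minimum cut side in $H$.

We proceed through levels $j=1,\dots,k$. At level $j$, all pairs in $X$ have connectivity at least $j$. The level consists of iterations, each with a uniformly random pivot $s\in X$.

For $v\in X$ with $\lambda(v,s)=j$, let $Y_v$ be the minimal side containing $v$ of a minimum $v$–$s$ cut in $H/\mathcal F$. If $u\in Y_v\cap X$, then $Y_u$ is defined and $Y_u\subseteq Y_v$. If $Y_u$ and $Y_v$ are defined with $u\notin Y_v$ and $v\notin Y_u$, then they are disjoint by (1). Consequently, contracting $Y_u$ does not change $Y_v$ for any $v$ that remains in $X$.

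A *trial* picks $i\in\{1,\dots,\lceil\log_2n\rceil+1\}$ uniformly and samples each vertex of $X\setminus\{s\}$ with probability $2^{-i}$. If the sample is nonempty, it applies Theorem 4 to the sample together with $s$. It keeps the returned sets of value $j$ that belong to sampled vertices. By minimality, these are exactly the sets $Y_v$ in which $v$ is the only sampled vertex.

Write $m_v=|Y_v\cap X|$. When $2m_v\le2^i<4m_v$, the probability that $v$ is the only sampled vertex of $Y_v$ is at least $1/(8m_v)$. Thus

$$\Pr[\text{the trial returns }Y_v\text{ for }v]=\Omega\!\left(\frac1{m_v\log n}\right).\tag{2}$$

The weights of the returned sets can be computed in parallel. A set without auxiliary nodes is connected in $G$ and has diameter $O(kD)$. The at most two other sets use the BFS tree of $G[W]$.

An iteration has two parts.

*First, run $O(\log^2n)$ trials, adding all light sets that are returned.* Call $v\in X$ *removable* if $Y_v$ is defined and light. All vertices of $Y_v\cap X$ are then removable too. The sets returned in one trial are disjoint. By (2), each trial covers an $\Omega(1/\log n)$ fraction of the removable vertices in expectation. With high probability none remain at the end.

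*Second, run $O(\log^2n)$ more trials to look for any remaining $Y_v$.* If one exists, a trial samples exactly one of its vertices with probability $\Omega(1/\log n)$, and then returns a set. So with high probability we find one, and it must be heavy. Add its complement, which is light and contains $s$, and end the iteration. If nothing is found, all other vertices of $X$ have connectivity at least $j+1$ to $s$, and hence to each other. In that case the level ends.

To bound the number of iterations, regard the end of the level as removing all of $X$. Consider distinct $u,v\in X$ at the start of an iteration.

- If $\lambda(u,v)>j$, choosing either as pivot removes the other.
- If $\lambda(u,v)=j$, the minimal $u$-side and the minimal $v$-side of a minimum cut are disjoint, so one is light. Hence at least one of the two vertices, as pivot, removes the other.

The pivot itself is always removed. An iteration therefore removes at least half of $X$ in expectation, and $O(\log n)$ iterations suffice with high probability.

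After level $k$, the set $X$ is nonempty and its pairs have connectivity above $k$. Every other vertex of $W$ is separated from $X$ by a cut of value at most $k$. So $X$ is a class. We made $O(k\log^3n)$ calls to Theorem 4. $\square$

*Proof of Theorem 6.* Begin with the instance $W=V$, $H=G$. In each stage, apply Lemma 3 to all current instances in parallel, and label each class $X$ that is found. For each $S\in\mathcal F$, contract the complement of $S$ in $H$ to a new auxiliary node $\beta$. Its incident capacity is at most $k$, and connectivities within $S$ are preserved. The set $S\cap W$ is a union of classes.

The set $S$ is light and contains a vertex of $W$, so it contains at most one old auxiliary node. If it contains none, then $G[S]$ is connected and we have a new instance.

Suppose instead that $S$ contains an auxiliary node $\alpha$. Let $W_1,\dots,W_q$ be the components of $G[S\cap W]$. All edges leaving them end at $\alpha$ or $\beta$, so $\sum_ic(W_i)\le2k$. Of any two components, one thus has value at most $k$. No class meets two components, so each $W_i$ is a union of classes. Each $G[W_i]$ has diameter $O(kD)$ and can be identified by flooding.

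Let $c_i$ be the minimum $\alpha$–$\beta$ cut value in the graph formed by the edges incident to $W_i$. It is zero if $W_i$ is not adjacent to both nodes. Otherwise it is at most $k$, and Theorem 4 computes it on $G[W_i]$. Form an instance from $W_i,\alpha,\beta$ by adding $\sum_{i'\ne i}c_{i'}$ to the capacity between $\alpha$ and $\beta$.

This preserves connectivities within $W_i$. Indeed, the least contribution of another component $W_{i'}$ to a cut is $c_{i'}$ if the cut separates $\alpha$ from $\beta$, and zero otherwise. The incident capacities of $\alpha$ and $\beta$ do not increase. An auxiliary node with no neighbor in $W_i$ is a leaf or isolated, and we delete it. At most two members of $\mathcal F$ contain an auxiliary node, so the required sums can be computed on the BFS tree of $G[W]$.

The new instances are vertex-disjoint, so each stage takes $D\cdot\mathrm{poly}$ rounds. It remains to count stages. If an instance has at most one auxiliary node, all its children have at most $|W|/2$ vertices. If it has two, a child that inherits one of them also has at most $|W|/2$ vertices, and every other child has just one auxiliary node. The size therefore halves at least once in every two stages, and there are $O(\log n)$ stages. $\square$

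## A LOCAL ISOLATING CUTS

We use two known distributed algorithms on subcubic networks. Both are run with size parameter $n^{O(1)}$, so that their failure probabilities are polynomially small in $n$ even on small networks.

**Theorem 7** (Chang & Saranurak, 2020). *In $\mathrm{poly}(1/\epsilon,\log n)$ randomized rounds one can, with high probability, remove at most an $\epsilon$ fraction of the edges of an unweighted graph so that every remaining component has conductance $1/\mathrm{poly}(1/\epsilon,\log n)$.*

We apply it while ignoring capacities, and use the following consequence. In an $N$-node subcubic network $Q$ we obtain a set $B$ of at most $\epsilon N$ edges and an integer $t=\mathrm{poly}(1/\epsilon,k,\log n)$. Each component of $Q-B$ has diameter at most $t$. Moreover, any cut of a component with at most $k$ edges has a side with at most $t$ nodes.

**Theorem 8** (Haeupler et al., 2023). *In an $h$-layer directed acyclic network with polynomially bounded integer capacities, an integral blocking flow from the first layer to the last can be computed, with high probability, in $\mathrm{poly}(h,\log n)$ randomized rounds.*

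Given disjoint source and sink sets, $h$ phases of Dinic's algorithm therefore take $\mathrm{poly}(h,\log n)$ rounds. They produce an integral flow $f$ with no augmenting path of length at most $h$. We call it an *$h$-flow*. It is a sum of paths of length at most $h$, so at most $h|f|$ edges carry flow, where $|f|$ is its value.

**Lemma 4.** *Consider a subcubic network with terminals, and integers $K\le8k$ and $s\ge1$. In $\mathrm{poly}(s,k,\log n)$ rounds, with high probability, each terminal $r$ either fails or obtains a set $A_r$ that isolates it and has value at most $K$. The sets $A_r$ are disjoint, and each has a spanning tree of depth less than $s$. Furthermore:*

*(i) $r$ does not fail if some set with at most $s$ nodes and value at most $K$ isolates it;*

*(ii) if $|S_r|\le s$ and $\iota(r)\le K$, then $A_r=S_r$.*

*Proof.* Call $Y$ *tight for $r$* if it isolates $r$ and every proper subset containing $r$ has larger value. Every isolating set contains a tight set of no greater value. The sets $S_r$ and $\{r\}$ are tight.

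We first prove the following claim. If $Y$ is tight for $r$ and a feasible flow $f$ is conserved on $Y\setminus\{r\}$, then $r$ reaches every node of $Y$ by a residual path inside $Y$.

Let $Y'$ be the reachable part and $Y''=Y\setminus Y'$. All edges from $Y'$ to $Y''$ are saturated in that direction. Conservation gives $c(Y',Y'')\le c(Y'',\overline Y)$, so

$$c(Y')=c(Y)+c(Y',Y'')-c(Y'',\overline Y)\le c(Y).$$

Tightness forces $Y'=Y$, which proves the claim. Applying it to $-f$ shows that every node of $Y$ also reaches $r$ inside $Y$.

For each bit position, compute a $2s$-flow from the terminals whose identifier has bit 0 there to those with bit 1. Give a node the bit 0 if its residual distance from the sources is less than $s$, and the bit 1 otherwise.

Let $Y$ be tight for $r$, with $|Y|\le s$. If $r$ is a source, all nodes of $Y$ get bit 0. If $r$ is a sink, they all get bit 1, since otherwise there would be an augmenting path shorter than $2s$. Define the *zone* of $r$ as the set of nodes whose bits spell its identifier. Zones are disjoint, and the zone of $r$ contains every tight set for $r$ with at most $s$ nodes. In particular it contains $r$ and no other terminal.

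Each terminal $r$ now starts its own flow from zero. It repeatedly runs a residual BFS from $r$ to depth $s$, expanding only nodes of its zone. If the search reaches a node outside the zone, or a node at depth $s$, then $r$ pushes one unit of flow to that node. Otherwise $r$ outputs the reached set as $A_r$. It fails if it pushes $K+1$ units. Each edge is used by at most two terminals, so all searches run in parallel.

Again let $Y$ be tight for $r$, with $|Y|\le s$. By the claim and induction, each push ends outside $Y$, because all of $Y$ lies in the zone at depth less than $s$. The number $\ell$ of pushes is thus at most $c(Y)$. This proves (i).

Whenever a set is output, its boundary is saturated outward, so $c(A_r)\le\ell\le K$. Under the hypothesis of (ii),

$$c(S_r)\le c(A_r)\le\ell\le c(S_r).$$

Hence $\delta(S_r)$ is saturated outward, and $A_r\subseteq S_r$. Minimality gives equality. $\square$

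*Proof of Lemma 1.* Obtain $B$ and $t$ from Theorem 7 with $\epsilon=\eta/4$, and put $s=\lceil2(t+1)/\eta\rceil$. Each component of $Q-B$ counts its nodes and terminals. Leave undecided the terminals of components with more than $s$ nodes and at most $t+1$ terminals. There are at most $(t+1)N/s\le\eta N/2$ of them.

For any other terminal $r$, let $S_r'$ be its minimal minimum isolating set in $Q-B$. If its value is at most $k$, then $|S'_r|\le s$. Indeed, either the whole component has at most $s$ nodes, or the other side of the cut contains more than $t$ terminals and so $|S'_r|\le t$.

Run Lemma 4 on $Q-B$ with $K=k$. If such a terminal $r$ fails, its isolating value exceeds $k$ in $Q-B$, and therefore also in $Q$. Otherwise it obtains $S_r'$.

Suppose $S'_r$ contains no end of an edge of $B$. Its value is then the same in both graphs, so it is a minimizer in $Q$ and contains $S_r$. In turn $S_r$ is a minimizer in $Q-B$ and contains $S_r'$. Thus $r$ is decided. The sets $S_r'$ are disjoint, so at most $2|B|\le\eta N/2$ of them contain an end of an edge of $B$. $\square$

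## B THE DICHOTOMY

*Proof of Lemma 2.* Let $R$ be the terminal set and $C$ a sufficiently large constant. Define, in this order,

$$\tau=Ck\lceil\log n\rceil,\qquad L=30kM,\qquad h=CkLg\tau,\qquad\theta=\frac1{ChkL^2g\tau},$$

$$\sigma=\frac{\theta}{20kL},\qquad\epsilon=\frac\sigma{100},\qquad\eta=\frac{\sigma^2}{C\lceil\log n\rceil}.$$

Obtain $B$ and $t$ from Theorem 7 with this $\epsilon$. Both $|B|$ and $|R|$ are at most $\epsilon N$.

**Blocks and anchors.** We partition $Q$ into connected *blocks* of between $L$ and $3L$ nodes. To do so, compute a maximal set of centers at pairwise distance more than $2L$, simulating the algorithm of Luby (1986) by flooding. Grow BFS trees from the centers. Each tree has depth at most $2L$ and at least $L$ nodes. In each tree, work bottom-up and detach a subtree as soon as it has $L$ remaining nodes. If fewer than $L$ nodes are left at the root, join them to an adjacent part. The degree bound gives the stated sizes.

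In the same way, partition each block into connected *cells* of between $M$ and $3M$ nodes. Each block has at least $10k$ cells. A block and its neighboring blocks number at most $10L$.

A block is *clean* if it contains no terminal and no end of an edge of $B$. At most $3\epsilon N$ blocks are not clean.

We perform $\tau$ independent experiments. In each, every clean block chooses a uniformly random cell as its *anchor*, and one node of the anchor as its *representative*. Let $\hat Q$ be $Q$ with all edges inside anchors made rigid. Two representatives are *equivalent* if their connectivity in $\hat Q-B$ exceeds $k$. A block is *calm* if it and all its neighboring blocks are clean and have equivalent representatives.

**Recognizing calm blocks.** Sample each representative with probability $1/(2t)$. Run Lemma 4 on $\hat Q-B$, with the sample as terminals, $K=k$ and $s=t$. For representatives $x,y$ of neighboring clean blocks, declare them inequivalent if both are sampled and one of them does not fail. Such a declaration is correct.

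Conversely, suppose $x$ and $y$ are inequivalent. They lie in one component of $Q-B$, so some set of at most $t$ nodes and value at most $k$ contains exactly one of them, say $x$. With probability at least $1/(8t^2)$, both are sampled and no other node of this set is. Then $x$ does not fail. After $O(t^2\log n)$ repetitions, with high probability every block knows whether it is calm. A global sum tells us which of the following two cases holds.

**Case 1: more than $\theta N$ blocks are not calm.** We produce outcome (a).

For the analysis, take a Gomory–Hu tree of $\hat Q-B$ on the representatives. Each node of the graph is assigned to a representative, and each tree edge defines a cut whose value is the weight of that edge. Contract all tree edges of weight above $k$. The resulting tree has one node for each of the $p$ equivalence classes, and it partitions the graph into $p$ *territories*. At most $k(p-1)$ edges of $\hat Q-B$ join different territories. A territory of tree degree at most 8 has value at most $8k$ in $\hat Q-B$.

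At most $30L\epsilon N\le\theta N/2$ blocks are not clean or have a neighbor that is not clean. So more than $\theta N/2$ clean blocks have a clean neighbor with an inequivalent representative. The union of two such blocks is connected in $Q-B$, and hence contains an edge between different territories. Each edge arises in this way for at most $10L$ blocks. It follows that $kp\ge\theta N/(20L)$, that is, $p\ge\sigma N$.

Discard the following territories:

- those of tree degree above 8, at most $2p/9$ in number;
- those containing a terminal or an end of an edge of $B$, at most $3\epsilon N\le3p/100$;
- those with more than $10/\sigma$ nodes, at most $p/10$.

At least $\sigma N/2$ territories remain, and each has value at most $8k$ in $\hat Q$.

The algorithm samples each representative with probability $\sigma/20$. Each remaining territory independently contains exactly one sampled representative with probability at least $\sigma/40$. Since $N\ge1/\eta$, a Chernoff bound shows that at least $\sigma^2N/160$ of them do, with high probability.

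Run Lemma 4 on $\hat Q$ with $K=8k$ and $s=\lceil10/\sigma\rceil$, taking the sample and $R$ as terminals. By part (i), at least $\sigma^2N/160$ representatives obtain sets. These are disjoint, so at least $\sigma^2N/320$ of them have at most $320/\sigma^2$ nodes. Each such set avoids $R$ and has value at most $8k$ in $Q$. It cuts no rigid edge of $\hat Q$, so it contains a whole anchor and has at least $M$ nodes. These sets form outcome (a).

**Case 2: at most $\theta N$ blocks are not calm.** We mark a small set of edges.

Let the sources be all nodes of blocks that are not calm. Let the sinks be the representatives of calm blocks. Compute an $h$-flow $f$ in $Q$, with its original capacities. Let $W_j$ be the set of nodes at residual distance at most $j$ from the sources. Mark every edge that carries flow or has an end in $W_{3kL}$.

*Few edges are marked.* There are at most $3L\theta N$ sources, so $|f|\le81kL\theta N$. At most $81hkL\theta N$ edges carry flow.

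The network has at most $3N/2$ edges, and $h\ge6kL$. So for some $j$ with $3kL\le j<h$, at most $3N/h$ edges join nodes at distances $j$ and $j+1$. Every other edge leaving $W_j$ is saturated and therefore carries flow. The set $W_j$ contains no sink, so each calm block that meets it contains an edge of $\delta(W_j)$. Hence

$$|W_{3kL}|\le|W_j|\le3L\left(\theta N+81hkL\theta N+\frac{3N}h\right).$$

The number of marked edges is $O(hkL^2\theta N+LN/h)$. For large $C$ this is at most $N/(g\tau)$.

*If an optimal set $S$ splits no anchor, all of $\delta(S)$ is marked.* Such a set has value at most $k$ in $\hat Q-B$, so it does not separate equivalent representatives. Call a node a *stray* if its block is calm and $S$ separates it from the representative of that block. A block containing a stray contains an edge of $\delta(S)$. There are therefore at most $3kL$ strays.

Let $e\in\delta(S)$. If an end of $e$ is a source, then $e$ is marked. Otherwise its ends lie in equal or neighboring calm blocks, whose representatives are on the same side of the cut. One end $u$ of $e$ is then a stray.

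Let $\Sigma\in\{S,\overline S\}$ be the side containing $u$, and let $P$ be the set of strays in $\Sigma$. Every neighbor of $P$ inside $\Sigma$ is a source or belongs to $P$. This holds because neighboring calm blocks have their representatives on the same side.

Let $P'\subseteq P$ be the nodes reachable from a source by a residual path whose other nodes all lie in $P$. Put $P''=P\setminus P'$. If $u\in P'$, its residual distance is at most $|P|\le3kL$, and $e$ is marked.

Suppose $u\in P''$. Every edge from $\Sigma\setminus P''$ to $P''$ starts at a source or in $P'$, so it is saturated toward $P''$. The set $P''$ contains no source or sink. By conservation,

$$c(\Sigma\setminus P'',P'')=\big(\text{net flow from }P''\text{ to }\overline\Sigma\big)\le c(P'',\overline\Sigma).$$

The set $P''$ also contains no terminal. Since $S$ is optimal, moving $P''$ to the other side cannot lower the value, which gives the reverse inequality. So equality holds, and every edge from $P''$ to $\overline\Sigma$ is saturated. In particular $e$ carries flow and is marked.

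**Combining the experiments.** If any experiment falls in Case 1, return its outcome (a). Otherwise return all edges marked in any experiment. There are at most $N/g$ of them.

A fixed optimal set has at most $k$ boundary edges. Each lies inside an anchor with probability at most $1/(10k)$, so in each experiment the set splits no anchor with probability at least $9/10$. Since $Q$ is connected, only $n^{O(k)}$ sets have at most $k$ boundary edges. By a union bound, with high probability every optimal set splits no anchor in at least one of the $\tau$ experiments. The returned edges then form outcome (b). $\square$
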